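# Decoupled Exploration and Exploitation on Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decoupled multi-armed bandit problem, the learner pays for one arm and observes another. Existing gap-dependent regret bounds for this problem require an environment that is stochastic or close to it. We prove a gap-dependent bound that holds on every loss sequence. Let $\Delta_{t,(k)}$ measure how far the $k$-th closest rival of an arm has recently moved away from that arm, in either direction. We give an anytime algorithm whose regret against each arm is

$$O\left(\sum_{k=1}^{K-1}\ \max_{t\le T}\ \min\left\{\sqrt{\frac tk},\ \frac1{\Delta_{t,(k)}}\right\}\right).$$

In the worst case this is $O(\sqrt{KT})$. In the stochastically constrained regime with a unique best arm it is $O(\sum_{i\ne i^*}1/\Delta_i)$, the upper bound conjectured by Rouyer and Seldin (2020). It is also independent of time on many sequences where the leader changes forever. For every schedule of times at which the rivals separate, we prove a matching lower bound using an adaptive adversary. For fixed sequences the lower bound matches up to a factor of $\sqrt{\log K}$.

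**Keywords:** Multi-armed Bandits, Decoupled Exploration and Exploitation, Individual Sequences, Best of Both Worlds

## 1. Introduction

The theory of multi-armed bandits offers two kinds of guarantees. Stochastic analysis gives bounds that improve with the gaps between the arms, but it relies on a model of the losses (Lai and Robbins, 1985). Adversarial analysis covers every loss sequence, but its minimax bounds treat all sequences as equally hard (Auer et al., 2002). Best of both worlds algorithms provide the two guarantees at once (Bubeck and Slivkins, 2012; Zimmert and Seldin, 2021). Far from a stochastic environment, however, their guarantees generally revert to the worst case, even when the arms are easy to tell apart.

We study this issue in the decoupled problem of Avner et al. (2012). Each round, the learner suffers the loss of one of $K$ arms without seeing it, and sees the loss of one arm without suffering it. Avner et al. proved a regret lower bound of $\Omega(\sqrt{KT})$ for $T$ rounds. They also showed that the dependence on $K$ improves when the distribution of their algorithm concentrates on few arms. This leaves a basic question: which property of the losses themselves makes the problem easy?

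Rouyer and Seldin (2020) gave an algorithm with regret $O(\sqrt{KT})$ on all sequences. When the arms have constant expected gaps $\Delta_i$, its regret is $O\big(\sqrt{(K/\Delta_{\min})\sum_{i\ne i^*}1/\Delta_i}\big)$, independently of time. They conjectured that the right order is $\sum_{i\ne i^*}1/\Delta_i$. Jin et al. (2023) improved the bound to $O\big(\sqrt{K\sum_{i:\Delta_i>0}\Delta_i^{-2}}\big)$ and allowed tied best arms and corruptions. Kim et al. (2026) obtained $O(K/\Delta_{\min})$ with a faster algorithm. All three analyses use the self-bounding technique, which requires that playing a suboptimal arm costs its gap, up to a total corruption budget. Even a periodic variation of the gaps can make that budget linear in $T$.

Pure exploration suggests that such an assumption might be necessary. Abbasi-Yadkori et al. (2018) showed that identifying the best arm of an arbitrary sequence has complexity $K/\Delta_{\min}^2$, however large the other gaps are. They also showed that no learner is optimal on both stochastic and adversarial data. The obstacle is that a rarely observed arm may recover unnoticed. Rouyer and Seldin asked whether the decoupled objective, in which the exploited arm acts as a running recommendation, allows a different conclusion.

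We show that it does. An arm that has fallen behind can recover part of its deficit before it causes any regret, and this pays for observing it less often. Our contributions are as follows.

- We define a separation between two arms that makes sense for every loss sequence, and we bound the regret against each arm by its separations from its rivals. The algorithm is anytime, knows only $K$, and has closed-form updates within each epoch.
- We prove a lower bound for every schedule of separation times. One algorithm therefore attains the minimax regret of all the corresponding classes, up to a universal constant.
- As special cases, we obtain $O(\sqrt{KT})$ in the adversarial regime and the conjectured $O(\sum_{i\ne i^*}1/\Delta_i)$ in the stochastically constrained regime.
- We obtain time-independent regret with changing leaders, with a linear amount of corruption, and with gaps that hold only cumulatively. If $K_0$ rivals behave arbitrarily and the others are separated, the leading term is $\sqrt{K_0T}$, with no dependence on $K$.

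The closest earlier results on easy adversarial sequences concern other feedback models. Seldin and Slivkins (2014) obtain polylogarithmic regret for ordinary bandits when one arm keeps a linearly growing lead. With full information, Gofer et al. (2013) adapt to the number of leaders, and Bilodeau et al. (2023) adapt to the number of experts that can be optimal in expectation.

We use several known ideas. Negative regret against a bad arm pays for a delay in noticing its recovery in Bubeck and Slivkins (2012) and Auer and Chiang (2016). Gupta et al. (2019) revise sampling rates by epochs without eliminating arms. Koolen (2013) and Lattimore (2015) study arm-dependent regret guarantees. The sources of our update rules are given in Section 3.

Section 2 defines the setting and the separations. Section 3 describes the algorithm, Section 4 states the results, and Section 5 proves them. Section 6 discusses what remains open.

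## 2. Problem Setting and Notation

There are $K\ge2$ arms. In round $t$ the environment chooses $\ell_t\in[0,1]^K$ and the learner chooses arms $A_t$ and $B_t$. The learner suffers $\ell_{t,A_t}$ and observes only $\ell_{t,B_t}$.

Let $\mathcal F_{t-1}$ be the history of losses and actions before round $t$. The environment may be randomized and adaptive, but $\ell_t$ is conditionally independent of $(A_t,B_t)$ given $\mathcal F_{t-1}$. We write $\mu_t=\mathbb E[\ell_t\mid\mathcal F_{t-1}]$. An *individual sequence* is a deterministic sequence fixed in advance, and for it $\mu_t=\ell_t$.

The regret against arm $j$ and the pseudo-regret are

$$\mathcal R_T(j)=\mathbb E\left[\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,j})\right],\qquad \mathcal R_T=\max_j\mathcal R_T(j).$$

An environment is *stochastically constrained* (Wei and Luo, 2018) if there are an arm $i^*$ and gaps $\Delta_i\ge0$ such that $\mu_{t,i}-\mu_{t,i^*}=\Delta_i$ for all $t$ and $i$. This includes i.i.d. losses.

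We define the *separation* of arms $i$ and $j$ at time $t$ by

$$\operatorname{sep}_t(i,j)=\max_{1\le u\le v\le t}\ \frac{\left|\sum_{s=u}^{v}(\mu_{s,i}-\mu_{s,j})\right|}{t\,\ln^3(et/u)}\ \in[0,1].\tag{1}$$

Two arms are separated if either one has outperformed the other on some interval. The logarithm slowly discounts old intervals, and it is a constant for intervals that start at a constant fraction of $t$. In particular, since $\ln^3(2e)\le5$,

$$\operatorname{sep}_t(i,j)\ge\frac1{5t}\left|\sum_{t/2<s\le t}(\mu_{s,i}-\mu_{s,j})\right|.\tag{2}$$

Fix an arm $j$ and call the other arms its *rivals*. A *profile* for $j$ is a family of deterministic numbers $\Delta_{t,i}\ge0$, for $t\le T$ and $i\ne j$, such that $\operatorname{sep}_t(i,j)\ge\Delta_{t,i}$ almost surely. For an individual sequence we can take $\Delta_{t,i}=\operatorname{sep}_t(i,j)$.

We write $\Delta_{t,(1)}\le\dots\le\Delta_{t,(K-1)}$ for the sorted values. The order of the rivals may change with $t$. With the convention $1/0=\infty$, let

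$$h_k=\max_{t\le T}\ \min\left\{\sqrt{\frac tk},\ \frac1{\Delta_{t,(k)}}\right\},\qquad k=1,\dots,K-1.\tag{3}$$

Throughout, $z^+=\max\{z,0\}$, $e_i$ is the $i$-th unit vector, and $O(\cdot)$ hides only universal constants.

## 3. Decoupling with Regret Allowances

The algorithm runs in epochs. At the start of an epoch of length $n$, each arm receives an *allowance* $b_i>0$, which is the order of the regret we are prepared to suffer against it. We call the allowances *feasible* if

$$\sum_{i=1}^K\pi_i\le1,\qquad\text{where }\pi_i=\frac n{b_i^2}.$$

Observing arm $i$ at rate $\pi_i$ measures its total loss to accuracy $b_i$. Feasibility says that one observation per round is enough to do this for all arms.

**Algorithm 1: Epoch$(n,b)$**

> **Input:** a length $n\ge K$ and feasible allowances $b$.
>
> **Initialize:** choose a favourite $f\in\arg\min_ib_i$ and set
> $$\eta=\frac1{50\sqrt n},\quad \nu=\sum_{i\ne f}\pi_i,\quad \Gamma=50\sqrt{\frac n\nu},\quad \underline x_i=\max\left\{\sqrt{\pi_i},\frac1{\sqrt n}\right\},\quad x_1=\underline x,\quad y_1=\nu.$$
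>
> **For** $t=1,\dots,n$:
>
> 1. Let $p_{t,i}\propto(x_{t,i}-\underline x_i)\,x_{t,i}^2$. If all these weights vanish, let $p_t$ be uniform.
> 2. Let $q_{t,i}=\frac13\left(x_{t,i}^2/\|x_t\|_2^2+p_{t,i}+\mathbb 1\{i=f\}\right)$.
> 3. Exploit $A_t\sim y_tp_t+(1-y_t)e_f$ and explore $B_t\sim q_t$.
> 4. Set $\tilde\ell_{t,i}=\ell_{t,i}\mathbb 1\{B_t=i\}/q_{t,i}$ and $\tilde r_{t,i}=\langle p_t,\tilde\ell_t\rangle-\tilde\ell_{t,i}$.
> 5. Set $x_{t+1,i}=\max\{\underline x_i,\ x_{t,i}+\eta x_{t,i}^2\tilde r_{t,i}\}$ and $y_{t+1}=\min\{1,\ y_t(1-\eta\tilde r_{t,f})\}$.
>
> **Return** the *credits* $Y_i=(X_i-\Gamma)^+$, where $X_i=-\sum_{t=1}^n\tilde r_{t,i}$.

The update of $x$ is regret matching with reflection (Hart and Mas-Colell, 2000; Tammelin, 2014), with a step size proportional to the exploration rate. It is related to the linearized Tsallis updates of Zimmert and Marinov (2024). Well above the floor $\underline x$, exploitation scales as $x^3$ and exploration as $x^2$. This is the relation $q\propto p^{2/3}$ found by Rouyer and Seldin (2020). The update of $y$ protects the favourite. It is a capped version of Prod (Cesa-Bianchi et al., 2007), used in the manner of Sani et al. (2014).

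The regret against arm $j$ in an epoch is governed by

$$\beta_j=\begin{cases}\sqrt n\,\sum_{i\ne j}\pi_i,&\text{if }\pi_j>1/2,\\ b_j,&\text{otherwise.}\end{cases}\tag{4}$$

The first case is what allows time-independent regret. Feasibility gives $b_j\ge\sqrt n$, and therefore

$$\beta_j\le b_j\le\beta_j+\sqrt{2n}.\tag{5}$$

**Lemma 1** *Conditionally on the history before the epoch, Algorithm 1 satisfies the following in every environment.*

1. *For every arm $j$,*
$$\mathbb E\left[\sum_{t=1}^n(\ell_{t,A_t}-\ell_{t,j})+Y_j\right]\le101\,\beta_j.$$
*The expected regret on any fixed prefix of the epoch is also at most $101\beta_j$.*

2. *For all $i\ne j$ there is a random variable $Z_{ij}\ge1$ with $\mathbb E[Z_{ij}^2]\le170^2$ such that, for every interval $I$ of the epoch,*
$$\left|\sum_{t\in I}(\mu_{t,i}-\mu_{t,j})\right|\le Z_{ij}\,(b_i+Y_i+b_j+Y_j).$$

The proof is in Appendix B. The first part says that credit is backed by negative regret. The second says that if two arms drift apart by much more than their allowances, even temporarily, then the learner earns credit against at least one of them.

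The full algorithm converts credit into future allowances. When the result is infeasible, it raises the smallest allowances.

**Algorithm 2: Decoupled-Credit**

> **Initialize:** $\theta=1/1000$, $n_m=K2^m$ for $m\ge0$, and $b_{0,i}=K$ for all $i$.
>
> **For** $m=0,1,\dots$:
>
> 1. Run Epoch$(n_m,b_m)$ and receive the credits $Y_m$.
> 2. Compute the reserves
> $$c_{m,i}=\theta\sum_{a=0}^m\frac{b_{m-a,i}+Y_{m-a,i}}{(1+a)^2}.$$
> 3. Set $b_{m+1,i}=\max\{c_{m,i},\lambda_m\}$, where $\lambda_m\ge0$ is the smallest number for which $\sum_in_{m+1}/b_{m+1,i}^2\le1$.

A round takes $O(K)$ operations, and finding $\lambda_m$ takes one sort per epoch.

## 4. Main Results

Our first theorem makes no assumption on the losses.

**Theorem 2** *There is a universal constant $C$ such that, for every environment, horizon $T$, arm $j$, and profile for $j$, Decoupled-Credit satisfies*

$$\mathcal R_T(j)\ \le\ C\sum_{t=1}^T\sum_{k=1}^{K-1}\frac1{\sqrt{kt}}\min\left\{1,\frac k{t\Delta_{t,(k)}^2}\right\}\ \le\ 4C\sum_{k=1}^{K-1}h_k.$$

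The proof is in Section 5.1. The $k$-th closest rival costs $1/\sqrt{kt}$ per round while its separation is below $\sqrt{k/t}$, which is the accuracy obtained by sharing $t$ observations among $k$ arms. Beyond that threshold its cost decays quadratically. To bound $\mathcal R_T$, apply the theorem to the best arm in hindsight.

We next show that the dependence on each rival is necessary. A *schedule* is a sequence of integers

$$T\ge\tau_1\ge\dots\ge\tau_{K-1}\ge400K.$$

Let $\mathcal C(\tau)$ consist of all pairs of an environment and an arm $j$ that admit a profile with $h_k\le\sqrt{\tau_k/k}$ for all $k$. Equivalently, after time $\tau_k$ the profile satisfies $\Delta_{t,(k)}\ge\sqrt{k/\tau_k}$.

Restricting to monotone schedules loses only a constant. If $T\ge400K$, every pair belongs to a class $\mathcal C(\tau)$ with $\sum_k\sqrt{\tau_k/k}=O(\sum_kh_k)$. We verify this in Appendix A.

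**Theorem 3** *There is a universal constant $c>0$ such that the following holds for every schedule $\tau$ and every algorithm, even one that knows $\tau$.*

1. *Some member of $\mathcal C(\tau)$ has*
$$\mathcal R_T(j)\ge c\sum_{k=1}^{K-1}\sqrt{\frac{\tau_k}k}.$$

2. *Some member of $\mathcal C(\tau)$ whose environment is an individual sequence has*
$$\mathcal R_T(j)\ge c\sqrt{\sum_{k=1}^{K-1}\tau_k}\ \ge\ \frac c{\sqrt{1+\ln K}}\sum_{k=1}^{K-1}\sqrt{\frac{\tau_k}k}.$$

The proof is in Section 5.2. Together, the two theorems show that the minimax regret of $\mathcal C(\tau)$ is

$$\Theta\left(\sum_{k=1}^{K-1}\sqrt{\tau_k/k}\right),$$

and that Decoupled-Credit attains it for all schedules simultaneously.

The following corollary collects some special cases of Theorem 2. Its hypotheses are assumed to hold almost surely, and its proof is in Appendix A.

**Corollary 4** *Decoupled-Credit satisfies all of the following.*

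1. *In every environment, $\mathcal R_T=O(\sqrt{KT})$.*

2. *In a stochastically constrained environment with a unique best arm, $\mathcal R_T=O\big(\sum_{i\ne i^*}1/\Delta_i\big)$.*

3. *Suppose that, for each $i\ne j$, every block $\{2^m,\dots,2^{m+1}-1\}\subseteq[1,T]$ contains an interval $I$ with $|\sum_{s\in I}(\mu_{s,i}-\mu_{s,j})|\ge\delta_i2^m$, where $\delta_i\ge0$. If $K_0$ rivals have $\delta_i=0$, then*
$$\mathcal R_T(j)=O\Big(\sqrt{K_0T}+\sum_{i:\delta_i>0}\frac1{\delta_i}\Big).$$

4. *Suppose that $\sum_{s\in I}(\mu_{s,i}-\mu_{s,j})\ge\delta_i|I|-\Lambda$ for all intervals $I$ and all $i\ne j$, where $\delta_i>0$ and $\Lambda\ge0$. With the $\delta_i$ sorted increasingly,*
$$\mathcal R_T(j)=O\Big(\sum_{i\ne j}\frac1{\delta_i}+\sum_{k=1}^{K-1}\sqrt{\frac\Lambda{k\,\delta_{(k)}}}\Big).$$

5. *Suppose that $\sum_{s\le t}(\mu_{s,i}-\mu_{s,j})\ge\delta_it$ for all $t\ge t_0$ and all $i\ne j$, where $\delta_i\in(0,1]$. Then*
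$$\mathcal R_T(j)=O\Big(\sqrt{Kt_0}+\sum_{i\ne j}\frac{\ln^3(2e/\delta_i)}{\delta_i}\Big).$$

Part 2 is the conjectured upper bound. With one gap $\Delta\le1/K$ and all other gaps constant, it gives $O(1/\Delta)$, whereas the bound of Jin et al. (2023) is of order $\sqrt K/\Delta$.

Part 3 shows that the same rate needs neither stationarity nor a persistent leader. The cumulative losses may all be tied at the end of every block, and half of each block may be arbitrary. It also covers means that change $S$ times at arbitrary moments, with $\delta_i=\min_t|\mu_{t,i}-\mu_{t,j}|/(S+1)$.

Part 4 charges only for the largest net corruption over an interval. This is bounded for a periodic perturbation of mean zero, although the total corruption is linear in $T$. By Hölder's inequality the second term is $O\big(\sqrt\Lambda\,(K\sum_i\delta_i^{-2})^{1/4}\big)$. That is the corruption term of Jin et al., with $\Lambda$ in place of the total corruption.

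Part 5 gives time-independent regret in the adversarial regime with a gap of Seldin and Slivkins (2014).

## 5. Proofs of the Theorems

### 5.1. Proof of Theorem 2

The allowance of arm $j$ can be large for two reasons. Either $j$ has a large reserve, which earlier epochs pay for, or many rivals are close to $j$. The next lemma bounds the second contribution. It is proved in Appendix A.

**Lemma 5** *Let $N>0$, $0\le\Delta_1\le\dots\le\Delta_{K-1}$, and $V_k\ge1$. Put $g_k=N\Delta_k/V_k$, and let $\rho>\sqrt N$ be the unique solution of*

$$\frac N{\rho^2}+\sum_{k=1}^{K-1}\frac N{\max\{\rho,g_k\}^2}=1.\tag{6}$$

*Then $\psi:=\rho-N/\rho$ satisfies*

$$\psi\le5\sum_{k=1}^{K-1}V_k^2\sqrt{\frac Nk}\min\left\{1,\frac k{N\Delta_k^2}\right\}.$$

For $V_k=1$ and $\varepsilon=\rho/N$, equation (6) reads $\varepsilon^{-2}+\sum_k\max\{\varepsilon,\Delta_k\}^{-2}=N$. The left side is the familiar complexity of finding an $\varepsilon$-good stochastic arm (Even-Dar et al., 2006). Here it arises without a stochastic model.

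**Proof of Theorem 2** Write

$$w_t=\sum_{k=1}^{K-1}\frac1{\sqrt{kt}}\min\left\{1,\frac k{t\Delta_{t,(k)}^2}\right\}.$$

Separations are at most one. Hence for $t\le K$ we have $w_t\ge K^{-3/2}\sum_{k<K}\sqrt k\ge1/5$. This settles the first inequality when $T\le K$. From now on assume $T>K$, so that $K\le5\sum_{t\le T}w_t$.

Epoch $m$ ends at round $t_m=K(2^{m+1}-1)$. These times satisfy

$$t_{m-a}\le2^{-a}t_m,\qquad t_m\le n_{m+1}\le2t_m.$$

Let $M$ be the epoch containing $T$, and let $\beta_m$ be the quantity (4) for arm $j$ in epoch $m$.

In the first two steps, fix $m<M$ and an integer $t\in(t_m/2,t_m]$. Abbreviate $N=n_{m+1}$ and $c_i=c_{m,i}$, and note that $t\le N\le4t$.

*Step 1: separation creates reserves.* For $i\ne j$, let $Z_{m',ij}$ be the variable of Lemma 1 in epoch $m'$, and put

$$\bar Z_i=\max_{0\le a\le m}\frac{Z_{m-a,ij}}{1+a}.$$

Bounding the maximum by a sum gives $\mathbb E[\bar Z_i^2]\le2\cdot170^2$.

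An interval $[u,v]\subseteq[1,t]$ meets epoch $m-a$ only if $u\le2^{-a}t_m$. In that case $1+a\le\log_2(4t/u)\le2\ln(et/u)$. Split the interval into epochs and apply the second part of Lemma 1 to each piece:

$$\left|\sum_{s=u}^v(\mu_{s,i}-\mu_{s,j})\right|\le\bar Z_i\,\big(2\ln(et/u)\big)^3\,\frac{c_i+c_j}\theta.$$

By (1), this gives $t\Delta_{t,i}\le16\bar Z_i\max\{c_i,c_j\}/\theta$. Setting $V_i=64\bar Z_i/\theta$, we obtain

$$\max\{c_i,c_j\}\ge g_i:=\frac{N\Delta_{t,i}}{V_i}.\tag{7}$$

Here $V_i\ge1$, and $\mathbb E[V_i^2]\le v_0$ for a universal constant $v_0$.

Let $\rho$ and $\psi=\psi_{m,t}$ be given by Lemma 5 for these $g_i$, with the rivals sorted by $\Delta_{t,i}$. This order is deterministic, so taking expectations in the lemma yields

$$\mathbb E[\psi_{m,t}]\le10\,v_0\,t\,w_t.\tag{8}$$

*Step 2: the next allowance of $j$.* By (6) and (7), the level $\max\{c_j,\rho\}$ makes the allowances feasible. Thus $\lambda_m\le\max\{c_j,\rho\}$, and

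$$\beta_{m+1}\le b_{m+1,j}\le\max\{c_j,\rho\}.\tag{9}$$

Define

$$\bar c_m=\theta\sum_{a=0}^m\frac{\beta_{m-a}+Y_{m-a,j}}{(1+a)^2}.$$

By (5), $c_j\le\bar c_m+2\theta\sqrt N$. Also, $\rho\ge\sqrt{2N}$ implies $\rho\le2\psi$. We claim that

$$\beta_{m+1}\le2\bar c_m+2\psi.\tag{10}$$

There are three cases.

- Suppose $c_j\ge\sqrt N$. Then $c_j\le\bar c_m/(1-2\theta)$. By (9),
$$\beta_{m+1}\le\max\{c_j,\sqrt{2N},2\psi\}\le\sqrt2\,c_j+2\psi\le2\bar c_m+2\psi.$$

- Suppose $c_j<\sqrt N$ and $\rho\ge\sqrt{2N}$. Then $\beta_{m+1}\le\rho\le2\psi$.

- Suppose $c_j<\sqrt N$ and $\rho<\sqrt{2N}$. By (9), the first case of (4) applies in epoch $m+1$. The first term of (6) exceeds $1/2$, so each other term is below $1/2$. Hence $g_i>\sqrt{2N}>\max\{\rho,c_j\}$ for every $i\ne j$. Now (7) gives $b_{m+1,i}\ge c_i\ge g_i$, and
$$\beta_{m+1}\le\sqrt N\sum_{i\ne j}\frac N{g_i^2}=\sqrt N\left(1-\frac N{\rho^2}\right)\le\psi.$$

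*Step 3: credit pays for the reserves.* Let $\psi_m$ be the average of $\psi_{m,t}$ over the integers $t\in(t_m/2,t_m]$. Inequality (10) holds with $\psi_m$ in place of $\psi$. There are at least $t_m/2$ such integers, and the ranges are disjoint for different $m$. By (8),

$$\sum_{m<M}\mathbb E[\psi_m]\le20\,v_0\sum_{t\le T}w_t.$$

Put $S_\beta=\sum_{m\le M}\beta_m$ and $S_Y=\sum_{m<M}Y_{m,j}$. Sum (10) over $m<M$, using $\beta_0=K$ and $\sum_{a\ge0}(1+a)^{-2}\le2$:

$$S_\beta\le K+4\theta(S_\beta+S_Y)+2\sum_{m<M}\psi_m.$$

Consequently $S_\beta\le2K+8\theta S_Y+4\sum_{m<M}\psi_m$. Since $808\,\theta\le1$, the first part of Lemma 1 gives

$$\mathcal R_T(j)\le\mathbb E[101S_\beta-S_Y]\le202K+404\sum_{m<M}\mathbb E[\psi_m]\le(1010+8080\,v_0)\sum_{t\le T}w_t.$$

This proves the first inequality of the theorem.

For the second inequality, (3) implies $\min\{1,k/(t\Delta_{t,(k)}^2)\}\le\min\{1,kh_k^2/t\}$. The terms with index $k$ therefore sum to at most

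$$\int_0^\infty\frac1{\sqrt{kt}}\min\left\{1,\frac{kh_k^2}t\right\}dt=4h_k.\qquad\blacksquare$$

### 5.2. Proof of Theorem 3

In both constructions every arm is either *live* or permanently *retired*. A retired arm has loss $1$. A live arm with *bonus* $\varepsilon\in[0,1/4]$ has loss $1/2$ with probability $1/2-\varepsilon$ and loss $0$ otherwise, so its mean is $1/4-\varepsilon/2$. These draws are conditionally independent. The arm $j$ never retires.

We use the following criterion for membership in $\mathcal C(\tau)$:

$$\text{for each }k,\text{ fewer than }k\text{ rivals are live in any round }s>\tau_k/2.\tag{11}$$

Suppose that the retirement times are deterministic and (11) holds. For $t>\tau_k$, all but at most $k-1$ rivals are retired throughout $(t/2,t]$. By (2), each of these has separation at least $1/20$ from $j$. Since $\tau_k\ge400k$, it follows that $h_k\le\sqrt{\tau_k/k}$.

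**Proof of Theorem 3**

*The first statement.* The environment runs a knockout tournament. It gives a bonus to the hidden winner of each match, and withdraws the bonus if the learner finds out too much about that match.

Let $d_0=\lfloor\log_2K\rfloor$. Place $2^{d_0}$ arms in a fixed binary bracket and retire the others from the start. Independent fair coins decide all matches, and $j$ is the champion. Put

$$\sigma_d=\lfloor\tau_{2^d-1}/2\rfloor\quad(1\le d\le d_0),\qquad\sigma_{d_0+1}=0.$$

The stages occur in the order $d=d_0,\dots,1$. Stage $d$ occupies the rounds in $(\sigma_{d+1},\sigma_d]$ and may be empty. It has $2^d$ live arms in $2^{d-1}$ matches, and its losers retire when it ends.

If a round $s>\tau_k/2$ lies in stage $d$, then $\tau_{2^d-1}>\tau_k$, so $2^d-1<k$. After round $\sigma_1$ only $j$ is live. Thus (11) holds for every outcome of the coins.

Fix a stage $d$ and put $\varepsilon_d=\frac1{10}\sqrt{2^d/\sigma_d}\le1/4$. For each of its matches, let $\zeta$ be the posterior probability that the first arm wins, given the learner's history and the coins of earlier stages. Initially $\zeta=1/2$. Call the match *open* while $|\zeta-1/2|<1/4$. The winner of an open match has bonus $\varepsilon_d$, and all other live arms have bonus zero.

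By Bayes' rule the posterior factorizes over the matches. Each $\zeta$ is updated only from observations of its two arms made while the match is open. The construction is therefore well defined by recursion, and a closed match stays closed.

Suppose the learner observes an arm in an open match, and this arm is the winner with posterior probability $z$. The binary observation has mean $P=1/2-z\varepsilon_d\in[1/4,1/2]$. The resulting martingale increment of $\zeta$ has conditional variance

$$\frac{z^2(1-z)^2\varepsilon_d^2}{P(1-P)}\le\frac{\varepsilon_d^2}3.$$

At most one posterior changes per round, and a closed match has $(\zeta-1/2)^2\ge1/16$. The expected number of matches closed during the stage is therefore at most

$$\frac{16\,\sigma_d\,\varepsilon_d^2}3\le\frac{2^{d-1}}8.$$

The bracket position of the champion's match in this stage is determined by the coins of later stages. It is uniform and independent of everything that has happened so far. Hence, in every round of the stage, $j$ has the bonus with probability at least $7/8$.

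By the definition of an open match, the exploited arm has the bonus with probability at most $3/4$. Exploiting a retired arm only increases the loss. So the expected regret per round is at least $\varepsilon_d/16$. After the last stage it is nonnegative.

Averaging over the coins, the regret is at least

$$\sum_{d=1}^{d_0}\frac{\varepsilon_d(\sigma_d-\sigma_{d+1})}{16}\ \ge\ \frac1{160}\sum_{d=1}^{d_0}2^{d/2}\left(\sqrt{\sigma_d}-\sqrt{\sigma_{d+1}}\right)\ \ge\ \frac{1-2^{-1/2}}{160}\sum_{d=1}^{d_0}\sqrt{2^d\sigma_d}.$$

Group the indices $k$ into the ranges $2^d-1\le k\le2^{d+1}-2$. Since $\tau_{2^d-1}\le3\sigma_d$,

$$\sum_{k=1}^{K-1}\sqrt{\frac{\tau_k}k}\le\sqrt6\sum_{d=1}^{d_0}\sqrt{2^d\sigma_d}.$$

Some outcome of the coins gives at least the average regret. Fixing it yields an adaptive environment and an arm $j$ with deterministic retirement times, as required.

*The second statement.* Assign the ranks $0,\dots,K-1$ to the arms uniformly at random. Let $j$ have rank zero, and retire the arm of rank $k\ge1$ after round $\lfloor\tau_k/2\rfloor$. Then (11) holds.

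Let $k_t$ be the number of live rivals in round $t$, and put

$$Q=\sum_tk_t=\sum_k\lfloor\tau_k/2\rfloor\ge\frac13\sum_k\tau_k.$$

Give $j$ the bonus $\varepsilon_t=k_t/(8\sqrt Q)\le1/4$, and give the other live arms bonus zero. Let $\mathbb P_1$ be the joint law of the ranking and the learner's history. Let $\mathbb P_0$ be the corresponding law with no bonus.

Under $\mathbb P_0$, given the learner's history and the ranks of the retired arms, $j$ is uniform among the $k_t+1$ live arms. So each of $\mathbb P_0(A_t=j)$ and $\mathbb P_0(B_t=j)$ is at most $1/(k_t+1)$. The chain rule and the bound $\operatorname{kl}(\frac12,\frac12-\varepsilon)\le4\varepsilon^2$ for $\varepsilon\le1/4$ give

$$\operatorname{KL}(\mathbb P_0\|\mathbb P_1)\le\sum_t\frac{4\varepsilon_t^2}{k_t+1}\le\frac1{16}.$$

By Pinsker's inequality, $\mathbb P_1(A_t=j)\le3/4$ whenever $k_t\ge1$. The expected regret is thus at least $\sum_t\varepsilon_t/8=\sqrt Q/64$.

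All losses in this construction can be drawn before the game, and every realization satisfies (11). Some realization is therefore the required individual sequence. The last inequality of the theorem follows from Cauchy–Schwarz and $\sum_{k<K}1/k\le1+\ln K$. $\blacksquare$

## 6. Discussion

The adversarial rate $\sqrt{KT}$ and the gap-dependent rate $\sum_i1/\Delta_i$ are two values of one bound that holds on every sequence. This also answers, in one precise sense, the question of Rouyer and Seldin about pure exploration. When recommendations are judged by their cumulative loss, a learner can benefit from large gaps on arbitrary data and keep the optimal worst-case rate.

Several points remain open. The exact lower bound uses an adaptive adversary, and for individual sequences a factor of up to $\sqrt{\log K}$ separates our bounds. We conjecture that their minimax rate is $\sqrt{\sum_k\tau_k}$, because a fixed sequence cannot withdraw a bonus once it is discovered. The classes in Theorem 3 are also larger than the stochastically constrained regime. We therefore prove the upper half of the conjecture of Rouyer and Seldin, and do not claim that $\sum_i1/\Delta_i$ is necessary for every constant gap vector.

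Our bound treats a rival with the same mean as $j$ as an arbitrary rival. It does not recover the time-independent pseudo-regret that Jin et al. (2023) obtain for tied stochastic arms. We also do not know whether the logarithms in part 5 of Corollary 4 are needed. Finally, our constants are large, and a practical version would require a tighter analysis.

## Appendix A. Proofs of Auxiliary Statements

**Proof of Lemma 5** Put

$$\kappa=\frac{\rho^2}N,\qquad a_k=\frac N{\max\{\rho,g_k\}^2},\qquad\phi_k=\sqrt{\frac Nk}\min\left\{1,\frac k{N\Delta_k^2}\right\}.$$

Then $a_k\le1/\kappa$, $\sum_ka_k=1-1/\kappa$, and $\psi=\sqrt{N\kappa}\sum_ka_k$. Let $k^*$ be the largest $k$ with $N\Delta_k^2\le k$, or zero if there is none. We first show that

$$\psi\le\sqrt{8Nk^*}+4\sum_{k>k^*}\sqrt{Nk}\,a_k.\tag{12}$$

Suppose $\kappa\le4(k^*+1)$. If $k^*\ge1$, then $\psi\le\sqrt{N\kappa}\le\sqrt{8Nk^*}$. If $k^*=0$, then $\psi\le2\sqrt N\sum_ka_k$. In both cases (12) holds.

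Now suppose $\kappa>4(k^*+1)$. Then $\sum_ka_k\ge3/4$, and the indices $k\le\kappa/4$ contribute at most $1/4$ to this sum. The remaining indices exceed $k^*$ and contribute at least $1/2$. Hence

$$\psi\le\sqrt{N\kappa}\le2\sum_{k>\kappa/4}\sqrt{N\kappa}\,a_k\le4\sum_{k>k^*}\sqrt{Nk}\,a_k.$$

It remains to bound the two terms of (12). For $k>k^*$ we have $a_k\le V_k^2/(N\Delta_k^2)$, so $\sqrt{Nk}\,a_k\le V_k^2\phi_k$.

For $k\le k^*$ we have $N\Delta_k^2\le k^*$, so $\phi_k\ge\sqrt{Nk}/k^*$. Thus $\sum_{k\le k^*}\phi_k\ge\frac23\sqrt{Nk^*}$, and the first term of (12) is at most $5\sum_{k\le k^*}\phi_k$. Since $V_k\ge1$, the lemma follows. $\blacksquare$

**Monotone schedules suffice.** Let $T\ge400K$. The numbers $h_k$ are nonincreasing and satisfy $1\le h_k\le\sqrt{T/k}$. Therefore

$$\tau_k=\max\Big\{400K,\ \max_{l\ge k}\lceil lh_l^2\rceil\Big\}$$

is a schedule whose class contains the given pair.

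By monotonicity, $\sqrt l\,h_l\le2\sum_{l/2\le l'\le l}h_{l'}/\sqrt{l'}$. It follows that

$$\sum_k\frac{\max_{l\ge k}\sqrt l\,h_l}{\sqrt k}\le2\sum_{l'}\frac{h_{l'}}{\sqrt{l'}}\sum_{k\le2l'}\frac1{\sqrt k}\le4\sqrt2\sum_{l'}h_{l'}.$$

Rounding costs at most a factor of $\sqrt2$. The term $400K$ contributes at most $40K\le80\sum_kh_k$. Hence $\sum_k\sqrt{\tau_k/k}=O(\sum_kh_k)$. $\blacksquare$

**Proof of Corollary 4** In each part we bound $h_k$ and apply Theorem 2.

1. We always have $h_k\le\sqrt{T/k}$.

2. By (2), $\Delta_{t,i}=\Delta_i/10$ is a profile for $i^*$.

3. At time $t$, the last complete block starts at some $2^m>t/4$. Since $4\ln^3(4e)\le55$, the numbers $\Delta_{t,i}=\delta_i/55$ form a profile. Use $h_k\le\sqrt{T/k}$ for $k\le K_0$, and $h_k\le55/\delta_{(k)}$ otherwise.

4. By (2), $\Delta_{t,i}=(\delta_i/10-\Lambda/(5t))^+$ is a profile. It is at least $\delta_i/20$ once $t\ge4\Lambda/\delta_i$. Hence $h_k\le20/\delta_{(k)}+2\sqrt{\Lambda/(k\delta_{(k)})}$.

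5. For $t\ge t_0$, take $u=\lfloor\delta_it/2\rfloor+1$ and $v=t$ in (1). The rounds before $u$ contribute at most $\delta_it/2$ to the cumulative gap, so
$$\operatorname{sep}_t(i,j)\ge\frac{\delta_i}{2\ln^3(2e/\delta_i)}.$$
The times $t<t_0$ contribute at most $\sqrt{t_0/k}$ to $h_k$. $\blacksquare$

## Appendix B. Analysis of a Single Epoch

We prove Lemma 1. Rounds are numbered within the epoch, and all expectations are conditional on the history before it. We write $\mathbb E_t$ for expectation given the history before round $t$, so that $\mathbb E_t[\tilde\ell_t]=\mu_t$. For a random variable $U$, let $\|U\|_{L^2}=(\mathbb E[U^2])^{1/2}$.

### B.1. The exploration rates

We show by induction that $\|x_t\|_2^2\le3$. Initially, $\|\underline x\|_2^2\le1+K/n\le2$.

If the claim holds in round $t$, then $q_{t,i}\ge x_{t,i}^2/9$. We also have $q_{t,i}\ge p_{t,i}/3$. Therefore

$$0\le\langle p_t,\tilde\ell_t\rangle\le3,\qquad0\le x_{t,i}^2\tilde\ell_{t,i}\le9\cdot\mathbb 1\{B_t=i\}.$$

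It follows that $\sum_ix_{t,i}^4\tilde r_{t,i}^2\le9\|x_t\|_2^4+81\le162$. The update of $x$ gives

$$\|x_{t+1}-\underline x\|_2^2\le\|x_t-\underline x\|_2^2+2\eta\sum_i(x_{t,i}-\underline x_i)x_{t,i}^2\tilde r_{t,i}+162\eta^2.$$

The middle sum is a multiple of $\langle p_t,\tilde r_t\rangle$, which is zero. Thus $\|x_{t+1}\|_2\le\sqrt2+\sqrt{162}/50<\sqrt3$, completing the induction.

We also have $\mathbb E_t[\langle p_t,\tilde\ell_t\rangle^2]\le\sum_ip_{t,i}^2/q_{t,i}\le3$. Using $x_{t,i}^2\le3$ and $q_{t,f}\ge1/3$, we conclude that

$$|\tilde r_{t,i}|\le\frac9{x_{t,i}^2},\qquad\mathbb E_t[\tilde r_{t,i}^2]\le\frac{18}{x_{t,i}^2},\qquad|\tilde r_{t,f}|\le3.\tag{13}$$

### B.2. Regret on intervals

Put $z=\eta x_{t,i}\tilde r_{t,i}$. By (13) and $x_{t,i}\ge n^{-1/2}$, we have $|z|\le9/50$. Hence

$$\frac1{x_{t+1,i}}\le\frac1{x_{t,i}(1+z)}\le\frac{1-z+2z^2}{x_{t,i}}.$$

Writing $W_{t,i}=2\eta x_{t,i}\tilde r_{t,i}^2$, this becomes

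$$\tilde r_{t,i}\le\frac1\eta\left(\frac1{x_{t,i}}-\frac1{x_{t+1,i}}\right)+W_{t,i}.$$

Since $1/(\eta\underline x_i)\le50b_i$, telescoping shows that every interval $I$ satisfies

$$\sum_{t\in I}\tilde r_{t,i}\le D_i:=50b_i+\sum_{t=1}^nW_{t,i}.\tag{14}$$

By (13) and $\eta n/\underline x_i\le b_i/50$,

$$0\le W_{t,i}\le\frac{162\eta n}{\underline x_i}\le4b_i,\qquad\mathbb E_t[W_{t,i}]\le\frac{36\eta}{\underline x_i}\le\frac{b_i}n.$$

So $\sum_tW_{t,i}$ has mean at most $b_i$. Expanding its square and conditioning on the earlier factor of each cross term bounds its second moment by $4b_i^2+2b_i^2$. Consequently

$$\mathbb E[D_i]\le51b_i,\qquad\|D_i\|_{L^2}\le53b_i.\tag{15}$$

### B.3. Protection of the favourite

By (13), $|\eta\tilde r_{t,f}|\le3/50$, so $y_t\in(0,1]$. The update of $y$ gives $\eta y_t\tilde r_{t,f}\le y_t-y_{t+1}$. Therefore

$$\sum_ty_t\tilde r_{t,f}\le\frac\nu\eta=50\sqrt n\,\nu.\tag{16}$$

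The function $\varphi(y)=\ln y-y$ is maximized at $y=1$, so capping at one can only increase it. Using $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$, we get

$$\varphi(y_{t+1})\ge\varphi(y_t)-\eta(1-y_t)\tilde r_{t,f}-9\eta^2.$$

Sum over $t$ and use $\varphi(1)-\varphi(\nu)\le\ln(1/\nu)\le2/(e\sqrt\nu)$:

$$-\sum_t(1-y_t)\tilde r_{t,f}\le\frac{\ln(1/\nu)}\eta+9\eta n\le\Gamma.\tag{17}$$

For $i\ne f$ we have $\nu\ge\pi_i$, and hence $\Gamma\le50b_i$.

### B.4. Proof of Lemma 1

*The first statement.* The expected regret against $j$ equals the expectation of

$$\tilde R_j=\sum_t\big(\tilde r_{t,j}-(1-y_t)\tilde r_{t,f}\big).$$

By (17), $\tilde R_j\le\Gamma-X_j$.

If $j\ne f$, then (14) gives

$$\tilde R_j+Y_j\le(\Gamma-X_j)^+\le\Gamma+D_j.$$

By (15), the expectation is at most $101b_j$. An arm other than the favourite has $\pi_j\le1/2$, so $b_j=\beta_j$.

Now let $j=f$. If $Y_f>0$, then $\tilde R_f+Y_f\le0$. If $Y_f=0$, then $\tilde R_f=\sum_ty_t\tilde r_{t,f}\le50\sqrt n\,\nu$ by (16). In both cases of (4) we have $\sqrt n\,\nu\le\beta_f$, which proves the bound.

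Inequalities (14), (16), and (17) also hold on every prefix. This gives the claim about prefixes.

*The second statement.* The complement of an interval $I$ in the epoch consists of at most two intervals. By (14),

$$-\sum_{t\in I}\tilde r_{t,i}\le X_i+2D_i\le Y_i+\Gamma+2D_i.$$

Since $\tilde\ell_{t,i}-\tilde\ell_{t,j}=\tilde r_{t,j}-\tilde r_{t,i}$, we obtain

$$\sum_{t\in I}(\tilde\ell_{t,i}-\tilde\ell_{t,j})\le Y_i+\Gamma+2D_i+D_j.$$

The same holds with $i$ and $j$ exchanged.

Let $\xi_i=\max_I|\sum_{t\in I}(\tilde\ell_{t,i}-\mu_{t,i})|$. The summands are martingale differences with conditional variances at most $1/q_{t,i}\le9/\pi_i$. An interval sum is a difference of two prefix sums, so Doob's inequality gives

$$\|\xi_i\|_{L^2}\le4\sqrt{9n/\pi_i}=12b_i.$$

At least one of $i$ and $j$ is not the favourite, so $\Gamma\le50(b_i+b_j)$. Therefore, for every interval $I$,

$$\left|\sum_{t\in I}(\mu_{t,i}-\mu_{t,j})\right|\le Y_i+Y_j+Z_{ij}(b_i+b_j),\qquad Z_{ij}:=50+\frac{2D_i+2D_j+\xi_i+\xi_j}{b_i+b_j}.$$

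Finally, $Z_{ij}\ge1$, and (15) gives $\|Z_{ij}\|_{L^2}\le50+106+12\le170$. $\blacksquare$
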